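# A Restart-Free Spectral Fletcher–Reeves Method for Nonsmooth Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elboulqe and El Maghri proved the global convergence of a spectral Fletcher–Reeves method for two criteria with Lipschitz gradients and a bounded level set. We extend their theorem to any finite number of locally Lipschitz criteria, which need be neither convex nor differentiable. The Fletcher–Reeves parameter is kept and no restart is made. The method is changed in two ways. First, a negative spectral parameter is forbidden after a short step. Second, for nondifferentiable criteria, the Armijo search may return a null step and one extra subgradient. This subgradient always exists, and bisection finds it in finitely many steps when the criteria are semismooth. If one criterion is bounded below, the Goldstein stationarity measure of every positive radius has lower limit zero, and bounded iterates have a Pareto critical cluster point. The original theorem is a special case. Without the first change, the method can converge to a noncritical point of a coercive $\mathcal C^1$ function.

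**Keywords.** Multicriteria optimization, nonsmooth optimization, Pareto criticality, spectral conjugate gradient method, line search.

## 1 Introduction

When several costs compete, one looks for decisions that cannot be improved in all of them at once. Such decisions can be computed by weighting the costs or, following [8], by moving along directions that decrease every cost. We take the second route for the problem

$$(P)\qquad \underset{x\in\mathbb R^n}{\text{Minimize}}\ F(x):=\big(F_1(x),\dots,F_m(x)\big),$$

where $m\ge1$ and each $F_i:\mathbb R^n\to\mathbb R$ is locally Lipschitz. This covers worst-case costs and $\ell_1$ penalties.

Conjugate gradient (CG) methods reuse the previous direction at little cost in storage. In their spectral Fletcher–Reeves (FR) form, they read

$$x^{k+1}=x^k+t_kd^k,\qquad d^k=-\theta_kg^k+\beta_kd^{k-1},\qquad \beta_k=\frac{\|g^k\|^2}{\|g^{k-1}\|^2}.\tag{1}$$

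For one smooth criterion, $g^k$ is the gradient, and Zhang, Zhou and Li [21] chose $\theta_k$ so that $\langle g^k,d^k\rangle=-\|g^k\|^2$. For two criteria, Elboulqe and El Maghri [7] found an explicit convex combination $g^k$ of the gradients for which $d^k$ decreases both. Their main result [7, Theorem 2.1] states that this method, called SFRCG, satisfies $\liminf_k\|g^k\|=0$ when the level set is bounded and the gradients are Lipschitz near it.

Multicriteria CG methods originate in [13]. Spectral versions appear in [11], and versions with Armijo backtracking in [3]. All of them concern smooth criteria. Recently, Lucambio Pérez and Prudente [14] proved subsequential convergence of the vector FR method with undamped parameter, under Wolfe-type conditions and without a bounded level set. They assume a Lipschitz Jacobian. Liu et al. [12] show that all cluster points are critical for $\mathcal C^1$ criteria with a compact level set. They damp $\beta_k$ so that $\|d^k\|$ stays within a fixed multiple of the norm of a steepest descent direction.

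In the nonsmooth case, the conjugate subgradient method of Wolfe [20] treats one convex function and uses resets. Bethke, Griewank and Walther [4] treat one nonconvex semismooth function and show that their iterates can converge only to Clarke stationary points. The multicriteria methods of [9, 15] build an approximation of the Goldstein subdifferential around each iterate instead of following a CG recursion.

We know of no theorem giving a critical cluster point for an undamped, unrestarted FR method on general locally Lipschitz functions, even for $m=1$. Theorem 2.1 below gives one for every $m$, provided that the iterates are bounded. It also covers unbounded iterates when one criterion is bounded below, and it contains the theorem of [7]. As a complement, Theorem 2.2 shows that occasional restarts make every cluster point critical. Section 3 shows that our restriction on $\theta_k$ cannot be dropped. We give no convergence rates or numerical experiments.

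The proof uses the vector $d^k/\|g^k\|^2$, which is classical in the analysis of FR [2]. When $\theta_k\ge0$, this vector is the projection of its predecessor onto a polyhedron of common descent directions. The recursion is thus a relaxation method in the sense of [1, 19], applied to a moving set as in [18]. Away from critical points, we deduce that the growth of this vector is controlled by the distance travelled. Together with the finite total decrease of a criterion, a quantity also exploited in [14], this replaces the Lipschitz bound on the gradients.

## 2 The SFRCG+ method

### 2.1 The multicriteria descent scheme

Inequalities between vectors are componentwise, and $\partial F_i$ is the Clarke subdifferential. It has nonempty compact convex values and a closed graph, and it is locally bounded [6]. Following [9, 10], for $\delta\ge0$ we set

$$D_\delta(x)=\operatorname{conv}\bigcup_{i=1}^m\ \bigcup_{\|y-x\|\le\delta}\partial F_i(y),\qquad \sigma_\delta(x)=\min_{\xi\in D_\delta(x)}\|\xi\|,\qquad \sigma=\sigma_0.\tag{2}$$

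**Definition 2.1** *A point $x$ is* weakly efficient *if no $y$ satisfies $F(y)<F(x)$. It is* Pareto critical *if $\sigma(x)=0$.*

Weakly efficient points are critical, and the converse holds for convex criteria. For $\mathcal C^1$ criteria, $\sigma(x)$ is the norm of the steepest descent direction of [8]. We use three elementary facts.

- **(D1)** $D_\delta(x)\subseteq D_{\delta+\|x-y\|}(y)$.
- **(D2)** If $\sigma(x)>0$, then $\sigma_\delta(x)>0$ for some $\delta>0$.
- **(D3)** If $\sigma_\delta(x)\ge\varepsilon>0$, there is a vector $e$ with $\|e\|\le1/\varepsilon$ and $\langle\xi,e\rangle\le-1$ for all $\xi\in D_\delta(x)$.

Fact (D1) is immediate, and (D2) follows from the upper semicontinuity of the $\partial F_i$. For (D3), take $e=-v/\|v\|^2$, where $v$ is the element of least norm in $D_\delta(x)$.

At iteration $k$ we will have a finite set $G_k$ of subgradients with $0\notin\operatorname{conv}G_k$.

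**Definition 2.2** *A pair $(g^k,\theta_k)\in\operatorname{conv}G_k\times\mathbb R$ is* admissible *if the direction $d^k$ in (1), with the last term omitted for $k=0$, satisfies*

$$\langle\xi,d^k\rangle\le-\|g^k\|^2\quad\forall\,\xi\in G_k,\qquad\text{and}\qquad\langle g^k,d^k\rangle=-\|g^k\|^2\ \text{ if }\theta_k\ne0.\tag{3}$$

By [7, Proposition 2.1], the pair used in SFRCG is admissible for $G_k=\{\nabla F_1(x^k),\nabla F_2(x^k)\}$. Put

$$u^k=\frac{d^k}{\|g^k\|^2},\qquad u^{-1}=0,\qquad \mu_k=\frac{\theta_k}{\|g^k\|^2},\qquad K_k=\{u:\langle\xi,u\rangle\le-1\ \ \forall\,\xi\in G_k\}.$$

Then the direction formula in (1) and the conditions (3) are equivalent to

$$u^k=u^{k-1}-\mu_kg^k\in K_k,\qquad \mu_k\big(1+\langle g^k,u^k\rangle\big)=0.\tag{4}$$

**Proposition 2.1** *(i) There is an admissible pair with $\theta_k\ge0$. For every such pair, $u^k$ is the projection of $u^{k-1}$ onto $K_k$, and*
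$$\theta_k=\max\{0,\,1+\langle g^k,u^{k-1}\rangle\}.$$

*(ii) For every admissible pair and every $e\in K_k$,*

$$\|u^k\|^2\le\|u^{k-1}\|^2+\|g^k\|^{-2},\tag{5}$$

$$\|u^k-e\|^2+\|u^k-u^{k-1}\|^2\le\|u^{k-1}-e\|^2\qquad\text{if }\theta_k\ge0,\tag{6}$$

$$\|u^k-e\|^2\le\|u^{k-1}-e\|^2+\|e\|^2\qquad\text{if }\theta_k<0.\tag{7}$$

**Proof** (i) The polyhedron $K_k$ is nonempty because $0\notin\operatorname{conv}G_k$. By the KKT conditions, the projection $u$ of $u^{k-1}$ onto $K_k$ satisfies
$$u=u^{k-1}-\sum_{\xi\in G_k}\lambda_\xi\xi,\qquad\lambda_\xi\ge0,\qquad\lambda_\xi(1+\langle\xi,u\rangle)=0.$$
Let $\mu_k=\sum\lambda_\xi$. If $\mu_k>0$, take $g^k=\sum\lambda_\xi\xi/\mu_k$. Otherwise take any $g^k\in G_k$. In both cases (4) holds.

Conversely, if (4) holds with $\mu_k\ge0$, then for all $e\in K_k$,
$$\langle u^{k-1}-u^k,e-u^k\rangle=\mu_k(1+\langle g^k,e\rangle)\le0,$$
so $u^k$ is the projection. Taking the inner product of (4) with $g^k$ gives the formula for $\theta_k$.

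(ii) By (4), for every $e\in\mathbb R^n$,
$$\|u^{k-1}-e\|^2=\|u^k-e\|^2+\mu_k^2\|g^k\|^2-2\mu_k\big(1+\langle g^k,e\rangle\big).$$
For $e=0$ this gives (5), since $\mu_k^2\|g^k\|^2-2\mu_k\ge-\|g^k\|^{-2}$. If $\mu_k\ge0$ and $e\in K_k$, the last term is nonnegative, which gives (6). If $\mu_k<0$, the last term is at least
$$-2|\mu_k|\,\|g^k\|\,\|e\|\ge-\mu_k^2\|g^k\|^2-\|e\|^2,$$
which gives (7). □

**Remark 2.1** The multipliers $\lambda_\xi$ solve a quadratic program in $|G_k|$ variables. For $G_k=\{\xi_1,\xi_2\}$ they are explicit. With $w_i=1+\langle\xi_i,u^{k-1}\rangle$, they equal:

- $(0,0)$ if $w_1,w_2\le0$;
- $(w_1/\|\xi_1\|^2,0)$ if $w_1>0$ and $w_2\|\xi_1\|^2\le w_1\langle\xi_1,\xi_2\rangle$, and symmetrically with the indices exchanged;
- the solution of $\sum_j\langle\xi_i,\xi_j\rangle\lambda_j=w_i$, $i=1,2$, otherwise.

For one smooth criterion and exact line searches, $\theta_k=1$ and $d^k$ is the classical FR direction.

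### 2.2 Computing the steplength

Fix $0<\rho_1<\rho_3<1$ and $\rho_2>0$. We keep the Armijo-type test of [7, 21]:

$$F_i(x^k+td^k)<F_i(x^k)-\rho_1t\|g^k\|^2-\rho_2t^2\|d^k\|^2,\qquad i=1,\dots,m.\tag{8}$$

The method has two variants.

- **(S)** The criteria are $\mathcal C^1$, the set $G_k$ consists of their gradients at $x^k$, and $\eta_k=0$.
- **(NS)** The criteria are locally Lipschitz, and $(\eta_k)$ is any positive sequence tending to $0$.

We try $t=1,\frac12,\frac14,\dots$ and let $t_k$ be the first value satisfying (8). However, if a rejected value satisfies $t\|d^k\|\le\eta_k$, we stop and set $t_k=0$. This is a *null step*.

When $t_k<1$, let $\bar t_k$ be the last rejected value. A *probe* is a vector $\xi^k\in\partial F_i(y^k)$, for some $i$ and some $y^k\in[x^k,x^k+\bar t_kd^k]$, such that

$$\langle\xi^k,d^k\rangle\ge-\rho_3\|g^k\|^2-\rho_2\bar t_k\|d^k\|^2.\tag{9}$$

Null steps and such searches for a subgradient come from [17, 20]; see also [9].

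We call $F_i$ *semismooth along lines* if, for all $x$ and $d$, the directional derivative $F_i'(x;d)$ exists and $\langle\xi_j,d\rangle\to F_i'(x;d)$ whenever $\xi_j\in\partial F_i(x+t_jd)$ and $t_j\downarrow0$. Semismooth functions have this property. They include $\mathcal C^1$ functions and convex functions [16], and locally Lipschitz semialgebraic functions [5].

**Proposition 2.2** *In both variants the backtracking is finite, and a probe exists whenever $t_k<1$. If the criteria are semismooth along lines, bisection finds a probe in finitely many steps, using one arbitrary subgradient at each tested point.*

**Proof** In (NS), finiteness follows from $\eta_k>0$. In (S), it follows from (3), differentiability and $\rho_1<1$.

Suppose that (8) fails at $\bar t_k$ for the index $i$. Put
$$\kappa=\rho_1\|g^k\|^2+\rho_2\bar t_k\|d^k\|^2,\qquad\varphi(t)=F_i(x^k+td^k)+\kappa t,$$
so that $\varphi(\bar t_k)\ge\varphi(0)$. Lebourg's mean value theorem [6, Theorem 2.3.7] gives a point $y^k$ of the segment and $\xi^k\in\partial F_i(y^k)$ with
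$$\bar t_k\langle\xi^k,d^k\rangle=F_i(x^k+\bar t_kd^k)-F_i(x^k)\ge-\kappa\bar t_k.$$
Hence (9) holds.

For the bisection, start from $[0,\bar t_k]$ and test a subgradient of $F_i$ at the point corresponding to the midpoint. If it violates (9), keep a half $[a,b]$ with $\varphi(b)\ge\varphi(a)$ and repeat. Suppose that this never stops, so that $a_j\uparrow t^*$ and $b_j\downarrow t^*$. Every tested subgradient satisfies
$$\langle\xi,d^k\rangle+\kappa<-(\rho_3-\rho_1)\|g^k\|^2.$$
If $b_j>t^*$ for all $j$, then $b_j$ is a tested value for large $j$. By semismoothness, the right derivative of $\varphi$ at $t^*$ is then negative. Thus, for large $j$, either $b_j=t^*$ or $\varphi(b_j)<\varphi(t^*)$. The same argument in the direction $-d^k$ gives $a_j=t^*$ or $\varphi(a_j)>\varphi(t^*)$. Since $a_j<b_j$, we obtain $\varphi(b_j)<\varphi(a_j)$, a contradiction. □

### 2.3 Global convergence of SFRCG+

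**SFRCG+ algorithm**

**Step 0: Initialization.** Choose $x^0$, the variant, the line search constants and a number $c>0$. Set $k=0$.

**Step 1: Subgradients and stopping test.** Let $G_k$ consist of one element of $\partial F_i(x^k)$ for each $i$. If $0\in\operatorname{conv}G_k$, stop: $x^k$ is Pareto critical. In (NS), if a probe $\xi^{k-1}$ was computed, add it to $G_k$ unless this puts $0$ in the convex hull.

**Step 2: Direction.** Choose an admissible pair, subject to the safeguard

$$\theta_k<0\quad\Longrightarrow\quad t_{k-1}\|d^{k-1}\|^2\ge c\,\|g^{k-1}\|^2,\tag{10}$$

and compute $d^k$ by (1).

**Step 3: Line search.** Compute $t_k$ as in Section 2.2. In (NS), compute a probe $\xi^k$ if $t_k<1$.

**Step 4: Update.** Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

Step 2 can always be carried out, by Proposition 2.1(i), and $\theta_0=1$ for every admissible pair. The simplest choice is $\theta_k\ge0$ for all $k$, in which case $c$ plays no role. At most $m+1$ subgradients enter each direction.

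From now on the algorithm does not stop. Its iterates stay in $\mathcal L=\{x:F(x)\le F(x^0)\}$. We assume only the following.

**Assumption B** *At least one criterion is bounded below on $\mathcal L$.*

We write
$$U_k=\|u^k\|,\qquad\tau_k=t_k\|g^k\|^2,\qquad s_k=\|x^{k+1}-x^k\|=\tau_kU_k,\qquad\ell_k=\max\{2s_k,\eta_k\}.$$
The safeguard (10) says that $\tau_{k-1}U_{k-1}^2\ge c$ whenever $\theta_k<0$.

**Lemma 2.1** *We have $\sum_k\tau_k<\infty$, $\ell_k\to0$ and $G_{k+1}\subseteq D_{\ell_k}(x^{k+1})$. If $t_k<1$, every probe satisfies*

$$\|y^k-x^k\|\le\ell_k,\qquad\|y^k-x^{k+1}\|\le\ell_k,\qquad\langle\xi^k,u^k\rangle\ge-\rho_3-\rho_2\ell_kU_k.\tag{11}$$

**Proof** By (8), every step, null or not, satisfies
$$F_i(x^{k+1})\le F_i(x^k)-\rho_1\tau_k-\rho_2s_k^2.$$
Summing for a criterion that is bounded below gives $\sum\tau_k<\infty$ and $s_k\to0$.

If $t_k<1$, then either $\bar t_k=2t_k$ or $\bar t_k\|d^k\|\le\eta_k$, so $\bar t_k\|d^k\|\le\ell_k$. The points $x^k$, $x^{k+1}$ and $y^k$ all lie on the segment $[x^k,x^k+\bar t_kd^k]$. This gives the distance bounds and the inclusion. Dividing (9) by $\|g^k\|^2$ gives the last inequality. □

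The next lemma is the central estimate.

**Lemma 2.2** *Let $\delta,\varepsilon>0$ and $p\le q$. Suppose that $\sigma_\delta(x^k)\ge\varepsilon$ and $G_k\subseteq D_{\delta/2}(x^k)$ for $p\le k\le q$, and that $T=\sum_{k=p}^{q-1}\tau_k$ satisfies*

$$T\Big(\frac{10}{\delta\varepsilon}+\frac1{c\,\varepsilon^2}\Big)\le\frac14.\tag{12}$$

*Then*

$$\max_{p\le k\le q}U_k\le2U_p+\frac4\varepsilon,\qquad\sum_{\substack{p<k\le q\\ \theta_k\ge0}}\|u^k-u^{k-1}\|^2\le2\Big(U_p+\frac2\varepsilon\Big)^2.\tag{13}$$

**Proof** Let $M=\max\{1/\varepsilon,U_p,\dots,U_q\}$. We cut the indices $p,\dots,q$ into blocks. Put $k_0=p$, and let $k_{j+1}$ be the first $k\in(k_j,q]$, if there is one, such that
$$s_{k_j}+\dots+s_{k-1}>\delta/2.$$
If $k$ lies in the block starting at $k_j$, then $\|x^k-x^{k_j}\|\le\delta/2$. By (D1), $G_k\subseteq D_\delta(x^{k_j})$. Applying (D3) at $x^{k_j}$, we obtain vectors $e^k$, constant on each block, with
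$$e^k\in K_k,\qquad\|e^k\|\le1/\varepsilon.$$

Let $J$ be the number of changes of block. Since $\sum_{k=p}^{q-1}s_k\le TM$, we have $J\le2TM/\delta$.

Let $Q$ be the number of $k\in(p,q]$ with $\theta_k<0$. By (10), each of them has $\tau_{k-1}\ge c/M^2$. Hence $Q\le TM^2/c$.

Put $V_k=\|u^k-e^k\|^2$. Inside a block, $\|u^{k-1}-e^k\|^2=V_{k-1}$. At a change of block,
$$\|u^{k-1}-e^k\|^2-V_{k-1}=2\langle u^{k-1},e^{k-1}-e^k\rangle+\|e^k\|^2-\|e^{k-1}\|^2\le\frac{4M}\varepsilon+\frac1{\varepsilon^2}\le\frac{5M}\varepsilon.$$
We now apply (6) or (7) at each index $l\in(p,k]$, with $e=e^l$, and sum. For every $k\in[p,q]$, the bounds on $J$ and $Q$ and condition (12) give

$$V_k+\sum_{\substack{p<l\le k\\ \theta_l\ge0}}\|u^l-u^{l-1}\|^2\le V_p+\frac{5MJ}\varepsilon+\frac Q{\varepsilon^2}\le\Big(U_p+\frac1\varepsilon\Big)^2+\frac{M^2}4.\tag{14}$$

Therefore
$$U_k\le\frac1\varepsilon+\sqrt{V_k}\le U_p+\frac2\varepsilon+\frac M2.$$
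The right-hand side also exceeds $1/\varepsilon$, so it bounds $M$. Thus $M\le2U_p+4/\varepsilon$. Inserting this in (14) gives the second inequality of (13). □

We can now prove the main result.

**Theorem 2.1** *Let $F_1,\dots,F_m$ be locally Lipschitz, let Assumption B hold, and let $(x^k)$ be an infinite sequence generated by SFRCG+. Then*

$$\liminf_{k\to\infty}\sigma_\delta(x^k)=0\qquad\text{for every }\delta>0.\tag{15}$$

*Moreover:*

*(i) If $(x^k)$ is bounded, it has a Pareto critical cluster point. If the criteria are also convex, all its cluster points are weakly efficient.*

*(ii) If the criteria are $\mathcal C^1$, and either $(x^k)$ is bounded or the gradients are uniformly continuous on $\mathbb R^n$, then $\liminf_k\sigma(x^k)=0$.*

*(iii) In variant (S), if $\mathcal L$ is bounded and the gradients are Lipschitz on a neighbourhood of $\mathcal L$, then $\inf_k\tau_kU_k^2>0$ and $\liminf_k\|g^k\|=0$. This part holds even if (10) is not imposed.*

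**Proof** Suppose that (15) fails. Then there are $\delta,\varepsilon>0$ with $\sigma_\delta(x^k)\ge\varepsilon$ for all large $k$. By Lemma 2.1, we can fix $p$ so large that Lemma 2.2 applies for every $q\ge p$. Hence $M=\sup_kU_k$ is finite. This has three consequences.

First, $\sum s_k\le M\sum\tau_k<\infty$, so $x^k$ converges to some point $\bar x$.

Second, $\theta_k<0$ requires $\tau_{k-1}\ge c/M^2$, which happens only finitely often. The second inequality of (13) then gives $u^{k+1}-u^k\to0$.

Third, for large $k$ we have $g^k\in D_\delta(x^k)$, so $t_k\le\tau_k/\varepsilon^2\to0$. Hence a probe $\xi^k\in\partial F_{i_k}(y^k)$ exists for all large $k$. In (NS) we take the computed one, and in (S) any one given by Proposition 2.2. By (11), $y^k\to\bar x$, so $(\xi^k)$ is bounded, and

$$\liminf_{k\to\infty}\langle\xi^k,u^k\rangle\ge-\rho_3>-1.\tag{16}$$

In (NS), for large $k$, the probe and the subgradients chosen at $x^{k+1}$ all lie in $D_\delta(x^{k+1})$. This convex set does not contain $0$, so the probe is added to $G_{k+1}$. Since $u^{k+1}\in K_{k+1}$,
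$$\langle\xi^k,u^k\rangle\le-1+\|\xi^k\|\,\|u^{k+1}-u^k\|.$$
In (S), since $u^k\in K_k$,
$$\langle\xi^k,u^k\rangle\le-1+M\|\nabla F_{i_k}(y^k)-\nabla F_{i_k}(x^k)\|.$$
In both cases the right-hand side tends to $-1$, contradicting (16). This proves (15).

(i) By (15), there are indices $k_j\uparrow\infty$ with $\sigma_{1/j}(x^{k_j})\le1/j$. Let $\bar x$ be a cluster point of $(x^{k_j})$. By (D1), $\sigma_\delta(\bar x)=0$ for every $\delta>0$, and by (D2), $\sigma(\bar x)=0$. Since $F(x^k)$ is nonincreasing, $F$ takes the same value at all cluster points of $(x^k)$. For convex criteria $\bar x$ is weakly efficient, and therefore so is every cluster point.

(ii) In both cases the gradients have a common modulus of continuity $\omega$ on the set of points within distance $1$ of the iterates. For $\delta\le1$ we have $\sigma(x^k)\le\sigma_\delta(x^k)+\omega(\delta)$. Apply (15) and let $\delta\to0$.

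(iii) Here we follow the argument of [7, 21]. If $t_k=1$, then $\tau_kU_k^2=\|g^k\|^2U_k^2\ge1$, because $\langle g^k,u^k\rangle\le-1$. If $t_k<1$ and $k$ is large, then $y^k$ lies in the given neighbourhood of the compact set $\mathcal L$. With $L$ the Lipschitz constant, (11) gives
$$-\rho_3-2\rho_2s_kU_k\le\langle\xi^k,u^k\rangle\le-1+2Ls_kU_k.$$
Hence $\tau_kU_k^2=s_kU_k\ge(1-\rho_3)/(2L+2\rho_2)$. Since every $\tau_k$ is positive, $c_0=\inf_k\tau_kU_k^2>0$.

If $\liminf_k\|g^k\|>0$, then $\varepsilon=\inf_k\|g^k\|>0$, and (5) gives $U_k^2\le(k+1)/\varepsilon^2$. Thus $\tau_k\ge c_0\varepsilon^2/(k+1)$, contradicting $\sum\tau_k<\infty$. □

By (iii), under the hypotheses of [7], every sequence generated by SFRCG satisfies (10) for some $c>0$. It is therefore a sequence of SFRCG+, and [7, Theorem 2.1] is contained in the case $m=2$ of (iii).

**Remark 2.2** Variant (NS) also handles a constraint $H(x)\le0$, where $H$ is locally Lipschitz and $x^0$ is feasible. We reject infeasible trial points as well. If the last rejected point is infeasible, then $H(x^k+\bar t_kd^k)>H(x^k)$, and the proof of Proposition 2.2 gives a probe $\xi^k\in\partial H(y^k)$.

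In (2), we add the sets $\partial H(y)$, $\|y-x\|\le\delta$, whenever the closed ball of radius $\delta$ around $x$ meets $\{H\ge0\}$. Facts (D1)–(D3) remain true. So does Lemma 2.1, since the infeasible trial point is within $\ell_k$ of $x^{k+1}$. The proofs of Lemma 2.2, of (15) and of the first assertion of (i) are then unchanged. Hence bounded iterates have a feasible cluster point $\bar x$ satisfying the Fritz John condition: $0$ lies in the convex hull of the sets $\partial F_i(\bar x)$ and, if $H(\bar x)=0$, of $\partial H(\bar x)$.

For nonconvex criteria, Theorem 2.1 does not assert that every cluster point is critical. This can be obtained with resets governed by the distance travelled, an idea going back to [20]. Fix numbers $r_j>0$ with $r_j\to0$ and $\sum r_j=\infty$, and call iteration $0$ restart number $0$. As soon as the sum of the $s_k$ since restart $j$ exceeds $r_j$, the next iteration is restart $j+1$. At a restart, $d^{k-1}$ is replaced by $0$ in Step 2.

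**Theorem 2.2** *Let the criteria be locally Lipschitz, and let SFRCG+ with these restarts generate an infinite sequence. Assumption B is not required. Then every cluster point is Pareto critical, and the number of restarts is finite if and only if $\sum s_k<\infty$.*

**Proof** The last assertion follows from the rule and from $\sum r_j=\infty$.

Let $\bar x$ be a cluster point with $\sigma(\bar x)>0$. By (D2), $\varepsilon=\sigma_{3\delta}(\bar x)>0$ for some $\delta>0$. Since $F(x^k)\ge F(\bar x)$ for all $k$, the proof of Lemma 2.1 applies.

If there are finitely many restarts, then $x^k\to\bar x$, so $\sigma_\delta(x^k)\ge\varepsilon$ for large $k$. The proof of (15) involves only large indices and gives a contradiction.

Otherwise $\sum s_k=\infty$. Since $r_j\to0$, there are arbitrarily large restart indices $p$ with $\|x^p-\bar x\|\le\delta$. Let $q$ be the first index with $s_p+\dots+s_q>\delta$. For $p\le k\le q$ we have $\|x^k-\bar x\|\le2\delta$, and hence $\sigma_\delta(x^k)\ge\varepsilon$.

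Take $p$ large. At each restart $k\in[p,q]$, the vector $u^k$ is the projection of $0$ onto $K_k$, so $U_k\le1/\varepsilon$ by (D3). Lemma 2.2, applied between consecutive restarts, gives $U_k\le6/\varepsilon$ on $[p,q]$. Thus
$$\delta<\frac6\varepsilon\sum_{k\ge p}\tau_k,$$
which is false for large $p$. □

## 3 A counterexample without the safeguard

The theorem of [7] does not survive the mere removal of its Lipschitz hypothesis. Thus (10) is needed even in variant (S).

**Proposition 3.1** *For all $\rho_1\in(0,1)$ and $\rho_2>0$, there are a coercive $\mathcal C^1$ function $f:\mathbb R^2\to\mathbb R$ and a starting point such that the SFRCG algorithm of [7], applied to $F_1=F_2=f$, converges to a point where $\nabla f=(0,1)$.*

**Proof** For equal criteria, SFRCG takes $g^k=\nabla f(x^k)$, and $u^k$ is the orthogonal projection of $u^{k-1}$ onto the line $\{u:\langle g^k,u\rangle=-1\}$. We prescribe the directions and the steps, and then construct $f$.

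*Directions.* For a large integer $\nu$, let $u^{-1}=0$ and $u^k=(A_k,B_k)$, where
$$A_k=(k+\nu)^{1/8},\qquad B_k=-1+(-1)^k(k+\nu)^{-1/2}\in[-2,0].$$
Write $\Delta^k=u^k-u^{k-1}=(\alpha_k,\gamma_k)$. For $k\ge1$ we have $|\gamma_k|\ge(k+\nu)^{-1/2}$ and $\alpha_kA_k=O((k+\nu)^{-3/4})$. Therefore
$$\frac{\langle\Delta^k,u^k\rangle}{\gamma_k}=-1+O\big((k+\nu)^{-1/4}\big).$$
We fix $\nu$ so that this quantity never vanishes. Also $\langle\Delta^0,u^0\rangle=\|u^0\|^2>0$. Define
$$g^k=-\frac{\Delta^k}{\langle\Delta^k,u^k\rangle}.$$
Then $g^k\to(0,1)$, $\langle g^k,u^k\rangle=-1$, and $u^k-u^{k-1}$ is parallel to $g^k$. So $u^k$ is the required projection.

*Steps.* Choose $t_k\in\{1,\frac12,\frac14,\dots\}$ recursively, so small that $\tau_k=t_k\|g^k\|^2$ and $h_k=\tau_kA_k$ satisfy

$$h_{k+1}\le h_k/4,\qquad\rho_2\tau_k\|u^k\|^2<1-\rho_1.\tag{17}$$

Since $A_k$ increases, $\tau_{k+1}\le\tau_k/4$. Put
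$$x^k=(a_k,b_k)=-\sum_{j\ge k}\tau_ju^j,\qquad f_k=\sum_{j\ge k}\tau_j.$$
Then $x^{k+1}=x^k+\tau_ku^k$, $x^k\to0$, and
$$-\tfrac43h_k\le a_k\le-h_k,\qquad0\le b_k\le2f_k,\qquad f_k\le\tfrac43\tau_k.$$
The closed discs with centres $x^k$ and radii $h_k/4$ have first coordinates in $[-\frac{19}{12}h_k,-\frac34h_k]$. They are therefore pairwise disjoint and lie in the open left half-plane.

*The function.* Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the disc of radius $1/4$ centred at $0$. Set
$$\psi_k(x)=\chi\Big(\frac{x-x^k}{h_k}\Big)\Big(f_k-b_k+\langle g^k-(0,1),x-x^k\rangle\Big).$$
Since $|f_k-b_k|\le4h_k/(3A_k)$ and $g^k\to(0,1)$, both $\psi_k$ and $\nabla\psi_k$ tend to $0$ uniformly. The supports are disjoint, so $\sum\psi_k$ converges uniformly together with its gradient. The sum is a bounded $\mathcal C^1$ function whose gradient vanishes at $0$.

Let $\omega:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$, satisfy $\omega(h_k/3)=18/A_k$, be affine between consecutive points $h_k/3$, and be constant beyond $h_0/3$. It is continuous and nondecreasing. With $R>\sup_k\|x^k\|$, define for $x=(a,b)$
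$$f(x)=b+\int_0^a\omega(z)\,dz+\sum_{k\ge0}\psi_k(x)+\big(\max\{0,\|x\|^2-R^2\}\big)^2.$$
This function is $\mathcal C^1$ and coercive. It satisfies $f(x^k)=f_k$, $\nabla f(x^k)=g^k$ and $\nabla f(0)=(0,1)$.

*The line search.* Since $f_k-f_{k+1}=\tau_k$, the second inequality of (17) shows that $t_k$ satisfies (8). Now let $t\ge2t_k$, $\tau=t\|g^k\|^2$ and $(a,b)=x^k+\tau u^k$. Then
$$a\ge\tfrac13\tau A_k\ge\tfrac23h_k,\qquad b\ge-2\tau.$$
All the $\psi_j$ vanish at this point, and
$$\int_0^a\omega\ge\frac a2\,\omega\Big(\frac a2\Big)\ge\frac{\tau A_k}6\cdot\frac{18}{A_k}=3\tau.$$
Hence $f(a,b)\ge\tau\ge2\tau_k>f_k$, and $t$ is rejected. The backtracking therefore returns exactly $t_k$. By induction, SFRCG started at $x^0$ generates $(x^k)$, which converges to $0$. □

On the same function, Theorem 2.1 shows that every run of SFRCG+ stops at a critical point or has a critical cluster point.
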